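# Connectedness Reversals: Direction, Range and the Choice of Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A market can be classified as own-driven when its generalized responses are squared and as externally driven when their absolute values are summed. We ask whether the opposite disagreement can occur. For nonnegative propagation at any horizon, we find the exact upper limit on the squared external share of a cumulatively own-driven recipient, over all nonnegative shock scatters. In a stable vector autoregression with nonnegative coefficients and correlations, long-run cumulative own dominance implies squared own dominance at every horizon and every frequency. We determine all attainable pairs of long-run shares. With three or more markets, the upper boundary jumps: the squared share cannot exceed the cumulative share when the latter is at most 50%, and it can take any value in $(0,1)$ when the latter is larger. The direction of the disagreement also characterizes the two rules. Two nonproportional additive penalties disagree in only one direction on these systems if and only if both are mixtures of the absolute value and the square. No scaling or convexity assumption is needed.

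## 1 Introduction

Connectedness tables divide a market's responses between its own shocks and shocks elsewhere. The standard table squares the generalized responses of Pesaran and Shin (1998); see Diebold and Yilmaz (2014). Zhu et al. (2026) compare this *energy* rule with an *amplitude* rule that sums absolute responses, and show that the choice can change the dominant source. Their evidence is one-sided. Moving from energy to amplitude turns own dominance into external dominance in 1,436 of 9,888 bank observations and in 5,965 of 6,512 industrial observations. The opposite change never occurs for the banks and has a reported frequency of 0.0% for the industries. Can the structure of a propagation system force this direction? Would another pair of rules have a direction too?

Consider a supervisor who opens a cross-market review whenever external sources hold a majority. If the rules can disagree both ways, each may miss a market flagged by the other. If they can disagree only one way, the review lists are nested, and a market cleared by the stricter rule is cleared by both.

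Zhu et al. exclude the opposite change at impact. At longer horizons, their breadth–duration identity leaves the direction open, because it does not say which durations a dynamic system can produce. We settle the question for *positive systems*: stable vector autoregressions (VARs) with nonnegative coefficients and nonnegative shock correlations. These describe networks in which stress in one market never relieves stress in another.

The paper makes three contributions. First, it establishes the direction. Theorem 1 gives a sharp bound and a necessary and sufficient condition at any horizon. Theorem 2 shows that every positive system meets this condition in the long run. Second, Theorem 3 finds all attainable pairs of long-run shares, whose boundary is discontinuous at the 50% threshold. Third, Theorem 4 shows that nested classifications single out amplitude, energy and their mixtures. In particular, $(1,2)$ is the only pair of distinct response powers with this property.

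The closest mathematical results concern positive linear systems. The gain of a nonnegative scalar filter equals the sum of its coefficients; Rantzer (2012, Theorem 3) gives the continuous-time statement. Combined with the first-entrance decomposition for Markov chains (Chung 1967), this yields Theorem 2 for uncorrelated shocks. We use both ideas and claim no novelty for that case. With correlated shocks, the filter from the own response to an external response can have coefficients of both signs, and that argument fails. Theorem 4 shows that the difference is substantive. Without correlation, own dominance passes from amplitude to every convex penalty. With correlation, it passes only to linear–quadratic penalties.

Related work examines how normalization changes net spillovers (Caloia et al. 2019) and how connectedness varies by frequency (Baruník and Křehlík 2018). Mandel and Veetil (2026) use nonnegative propagation to order static and dynamic volatility in production networks. Zhu et al. characterize their two rules by separate splitting and scaling axioms, whereas we obtain both from one ordinal requirement. The idea of deriving a functional form from a restriction on reversals has a precedent in the one-switch utility functions of Bell (1988).

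Section 2 establishes the direction of reversals, Section 3 their range, and Section 4 the characterization. Proofs are in the Electronic Companion.

## 2 The direction of dominance reversals

### 2.1 Response paths and external odds

Label the recipient $0$ and the other markets $1,\dots,n$, so that the network has $K=n+1\ge2$ nodes. Let $\Phi_h$ be the propagation matrices, with $\Phi_0=I$, and fix a horizon $1\le H\le\infty$. The *propagation path* from source $k$ is
$$\psi_k=(e_0^\top\Phi_he_k)_{0\le h<H}.$$
Paths are assumed summable when $H=\infty$.

A *scatter* is a positive-definite matrix $S$ with entries $s_{jk}=\sigma_j\sigma_kR_{jk}$, where $\sigma_j>0$ and $R$ is a correlation matrix. Throughout, "nonnegative" means entrywise nonnegative. The generalized response to source $j$ is
$$x_j=\left(\frac{e_0^\top\Phi_hSe_j}{\sqrt{s_{jj}}}\right)_{0\le h<H}=\sum_{k=0}^nR_{jk}\sigma_k\psi_k. \tag{1}$$
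The external share $F_r$ and the external odds $o_r$ are defined by
$$o_r=\frac{F_r}{1-F_r}=\frac{\sum_{j\ge1}\|x_j\|_r^r}{\|x_0\|_r^r}.$$
Amplitude is $r=1$ and energy is $r=2$. We write $o_r(H)$ when horizons differ.

Both rules use the same scatter. It may be a covariance matrix or the rank scatter of Zhu et al., so no innovation moments are required. Under their elliptical calibration, $F_1$ is the rank-amplitude share and $F_2$ is the generalized variance share.

A *forward reversal* is $o_2<1<o_1$, the disagreement found in their data. A *backward reversal* is $o_1<1<o_2$.

### 2.2 An exact frontier under fixed propagation

Following Zhu et al., define the effective duration of a nonzero path by $d(x)=\|x\|_1^2/\|x\|_2^2$. We apply it to the propagation paths and put
$$\lambda_H=\max\left\{\frac{d(\psi_0)}{d(\psi_k)}:0\le k\le n,\ \psi_k\ne0\right\}\ge1.$$
This index does not involve the scatter. It equals one when no propagation path has a shorter effective duration than the own path.

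**Theorem 1 (Frontier under fixed propagation).** *Suppose $\psi_0,\dots,\psi_n$ are nonnegative. For every $0<\theta\le1$,*
$$\sup\{o_2:\ S\text{ is a nonnegative scatter with }o_1\le\theta\}=\lambda_H\theta^2. \tag{2}$$
*Some nonnegative scatter produces a backward reversal if and only if $\lambda_H>1$.*

Correlation mixes all propagation paths into every generalized response, including the own response. Even so, one duration ratio controls every nonnegative scatter, and the bound does not grow with the number of markets.

By (2), any backward reversal satisfies
$$\frac1{1+\sqrt{\lambda_H}}<F_1<\frac12<F_2<\frac{\lambda_H}{1+\lambda_H}. \tag{3}$$
For example, take the star design of Zhu et al. with own persistence $0.8$, external persistence zero and $H=10$. Own and external durations are $7.25$ and $6.87$, giving $\lambda_{10}\approx1.056$. For any number of sources and any nonnegative scatter, a backward reversal requires $F_1>49.3\%$ and $F_2<51.4\%$.

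### 2.3 One-way reversals in positive systems

A *positive system* is a VAR
$$y_t=\sum_{\ell=1}^pA_\ell y_{t-\ell}+\varepsilon_t$$
with nonnegative matrices $A_\ell$, a nonnegative scatter, and $\det(I-\sum_\ell A_\ell\zeta^\ell)\ne0$ for $|\zeta|\le1$. Its propagation matrices satisfy $\Phi_h=\sum_\ell A_\ell\Phi_{h-\ell}$ for $h\ge1$, with $\Phi_h=0$ for $h<0$, and decay geometrically. Write $\widehat x_j(\omega)=\sum_{h\ge0}x_{jh}e^{-\mathrm ih\omega}$.

**Theorem 2 (One-way reversals).** *In a positive system, suppose $\theta=o_1(\infty)\le1$. Then $o_2(H)\le\theta^2$ for every $1\le H\le\infty$, and*
$$\sum_{j\ge1}|\widehat x_j(\omega)|^2\le\theta^2|\widehat x_0(\omega)|^2\qquad\text{for every }\omega. \tag{4}$$
*Every positive system has $\lambda_\infty=1$. If each external propagation path has at most a fraction $\eta<1$ of its total mass at horizons $h\ge H$, then $\lambda_H\le(1-\eta)^{-2}$.*

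Once a disturbance reaches the recipient, it circulates as an own disturbance would. Each external propagation path is therefore a multiple of an average of delayed own paths, and averaging cannot shorten effective duration. Theorem 1 carries this fact over to correlated shocks.

Long-run amplitude in a positive system is computed from $(I-\sum_\ell A_\ell)^{-1}S$. One matrix inversion thus certifies energy own dominance for every horizon and every division of the coefficients across lags. Integrating (4) gives the same conclusion within every frequency band of Baruník and Křehlík (2018).

In a positive system, a backward reversal at a finite horizon is always a truncation effect: extending the amplitude sum restores external dominance. The intervals in (3) shrink geometrically as $H$ grows.

### 2.4 The sign boundary

Neither sign restriction can be dropped.

**Proposition 1 (Backward reversals with one negative entry).** *At $H=\infty$, there are stable three-node VAR(1) systems with $F_1$ arbitrarily close to zero and $F_2$ arbitrarily close to one. They exist in each of two classes:*

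1. *diagonal scatter and exactly one negative coefficient;*
2. *nonnegative coefficients and exactly one negatively correlated pair.*

## 3 The range of attribution dependence

### 3.1 Attainable pairs of shares

We next ask how much the amplitude share reveals about the energy share on each side of the dominance threshold.

**Theorem 3 (Exact range of long-run shares).** *Fix $K\ge2$, $H=\infty$ and $\theta>0$. Over positive systems with $K$ nodes and $o_1=\theta$, the set of values of $o_2$ is*
$$\begin{cases}(0,\ \theta^2],&\theta\le1,\\ (0,\ 2\theta^2-1],&\theta>1\text{ and }K=2,\\ (0,\ \infty),&\theta>1\text{ and }K\ge3.\end{cases}$$
*If the scatter is required to be diagonal, the set is $(0,\theta^2]$ for every $\theta$ and $K$. Every stated value is attained by a VAR(1).*

Table 1 expresses the upper boundary in shares. With correlated shocks and at least three markets, an amplitude share of 50% caps the energy share at 50%. Any larger amplitude share is compatible with every energy share in $(0,1)$.

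**Table 1.** Supremum of the long-run energy share, in percent.

| Amplitude share | Diagonal scatter | Two nodes | Three or more nodes |
|---:|---:|---:|---:|
| 25 | 10.0 | 10.0 | 10.0 |
| 40 | 30.8 | 30.8 | 30.8 |
| 50 | 50.0 | 50.0 | 50.0 |
| 55 | 59.9 | 66.5 | 100.0 |
| 75 | 90.0 | 94.4 | 100.0 |

Two sources produce the jump. The first is highly correlated with the recipient and has a small but very persistent effect. It adds nearly equal, large amounts to own and external amplitude while adding little energy. This holds the amplitude share near one half. The second source has a large one-period effect and takes almost all the energy.

### 3.2 Correlation and relative duration

The jump requires sufficiently strong correlation. Let $\bar\rho=\max_{k\ge1}R_{0k}$. For $o_1>0$, let
$$n_E=\frac{(\sum_{j\ge1}\|x_j\|_1)^2}{\sum_{j\ge1}\|x_j\|_1^2}$$
be the effective source count of Zhu et al.

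**Proposition 2 (Duration of generalized responses).** *Suppose the propagation paths and scatter are nonnegative, $\theta=o_1>0$ and $\theta\bar\rho<1$. Put $\kappa=(1-\bar\rho^2)/(1-\theta\bar\rho)$. Every nonzero external response satisfies*
$$\frac{d(x_0)}{d(x_j)}\le\lambda_H\kappa^2,\qquad\text{and hence}\qquad o_2\le\frac{\lambda_H\kappa^2\theta^2}{n_E}.$$
*For three-node positive systems at $H=\infty$, the duration bound is sharp for every $\theta>\bar\rho$ with $\theta\bar\rho<1$.*

If $\theta\le1$, then $\kappa\le1+\bar\rho<2$. For a recipient that is own-dominated under long-run amplitude in a positive system, every nonzero external response therefore has more than a quarter of the own response's effective duration. When $\theta\bar\rho>1$, the construction for Theorem 3 makes $o_2$ unbounded.

## 4 Characterizing the rules with one-way reversals

Amplitude and energy both add a penalty across horizons. One might expect any more convex penalty to favor the own response, since that response tends to be concentrated. This is true for uncorrelated shocks when the starting rule is amplitude (Section EC.3.3). It fails for correlated shocks.

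Call $g:[0,\infty)\to[0,\infty)$ a *penalty* if it is continuous, positive on $(0,\infty)$, and $O(x^\delta)$ at zero for some $\delta>0$. The last condition makes geometrically decaying paths have finite scores. In a positive system, define the *own margin*
$$M_g=\sum_{h\ge0}g(x_{0h})-\sum_{j\ge1}\sum_{h\ge0}g(x_{jh}).$$
The recipient is own-dominated under $g$ when $M_g>0$ and externally dominated when $M_g<0$.

**Theorem 4 (Characterization by the direction of reversals).** *Let $g$ and $\tilde g$ be penalties that are not proportional. The following are equivalent.*

1. *No positive system has $M_g>0>M_{\tilde g}$.*
2. *For some $\rho\in(0,1)$, no two-node positive system with correlation $\rho$ has $M_g>0>M_{\tilde g}$.*
3. *There are nonnegative constants with $\alpha\tilde\beta>\tilde\alpha\beta$ such that*
$$g(x)=\alpha x+\beta x^2,\qquad \tilde g(x)=\tilde\alpha x+\tilde\beta x^2.$$

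Lag order and shock scales are unrestricted in the first two statements. Those statements refer only to classifications, yet they force both penalties into a two-dimensional cone. Amplitude and energy are its extreme rays. Within the cone, increasing the relative weight on amplitude enlarges the list of externally dominated recipients.

**Corollary 1 (Agreement does not extend to other rules).** *Let $g$ be a penalty not of the form $\alpha x+\beta x^2$, and let $0<\rho<1$. Some two-node positive system with correlation $\rho$ is own-dominated under both amplitude and energy but externally dominated under $g$. Another is externally dominated under both but own-dominated under $g$.*

The corollary applies to $x^{3/2}$ and to the Huber loss. Although these penalties look like compromises between amplitude and energy, each can contradict a classification on which the two rules agree.

## 5 Conclusion

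In positive systems, long-run attribution dependence has a direction. Cumulative own dominance carries over to the variance decomposition at all horizons and frequencies. With three or more markets, cumulative external dominance leaves the variance share free. Mixtures of amplitude and energy are the only distinct additive rules with nested classifications.

These results supply a mechanism for the one-sided evidence of Zhu et al. We have not examined whether their fitted systems satisfy the sign restrictions, and Proposition 1 shows that the restrictions matter. For a fitted model with nonnegative paths and scatter, $\lambda_H$ bounds how far a backward reversal can go at the horizon actually used.

---

# Electronic Companion

Section EC.1 proves the results on direction, Section EC.2 derives the attainable range, and Section EC.3 proves the characterization.

## EC.1 The direction of reversals

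### EC.1.1 A mixing inequality

The following lemma separates the effect of correlation from the dynamics.

**Lemma EC.1 (Mixing preserves dominance).** *Let $R=(R_{jk})_{j,k=0}^n$ be symmetric, with unit diagonal and entries in $[0,1]$. Let $\phi_0=1$ and $\phi_1,\dots,\phi_n\ge0$. Put*
$$a_j=\sum_{k=0}^nR_{jk}\phi_k,\qquad\theta=\frac{a_1+\dots+a_n}{a_0},$$
*and suppose $\theta\le1$. Let $z_0,\dots,z_n$ be vectors in a real inner-product space with $\|z_k\|\le\phi_k\|z_0\|$. Then $x_j=\sum_kR_{jk}z_k$ satisfies*
$$\sum_{j\ge1}\|x_j\|^2\le\theta^2\|x_0\|^2.$$

*Proof.* If $z_0=0$, all vectors vanish. Otherwise normalize $\|z_0\|=1$.

*The recipient's correlations.* Write $\rho_k=R_{0k}$, so that $\rho_0=1$. For $k\ge1$, put $c_k=\sum_{j\ge1}R_{jk}\ge1$. The definition of $\theta$ rearranges to
$$\theta-\sum_{k\ge1}\rho_k=\sum_{k\ge1}(c_k-\theta\rho_k)\phi_k. \tag{EC.1}$$
This identity holds for every value of $\theta$. When $\theta\le1$, its right side is nonnegative, so $\sum_{k\ge1}\rho_k\le1$. In particular, $\rho_k\rho_l\le1/4$ for distinct $k,l\ge1$.

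*An exact expansion.* For $0\le k,l\le n$, define
$$N_{kl}=\sum_{j\ge1}R_{jk}R_{jl}-\theta^2\rho_k\rho_l,\qquad\Gamma_{kl}=\phi_k\phi_l-\langle z_k,z_l\rangle.$$
Cauchy–Schwarz gives $0\le\Gamma_{kl}\le2\phi_k\phi_l$, and $\Gamma_{00}=0$. Also,
$$\sum_{k,l}N_{kl}\phi_k\phi_l=\sum_{j\ge1}a_j^2-\theta^2a_0^2=-\sum_{\substack{k,l\ge1\\k\ne l}}a_ka_l.$$
Consequently,
$$\sum_{j\ge1}\|x_j\|^2-\theta^2\|x_0\|^2=\sum_{k,l}N_{kl}\langle z_k,z_l\rangle=-\sum_{\substack{k,l\ge1\\k\ne l}}a_ka_l-\sum_{k,l}N_{kl}\Gamma_{kl}. \tag{EC.2}$$

*Signs of the terms.* For $k\ge1$, retaining only the term $j=k$ gives
$$N_{kk}\ge1-\theta^2\rho_k^2\ge0,\qquad N_{0k}=N_{k0}\ge(1-\theta^2)\rho_k\ge0.$$
For distinct $k,l\ge1$, we have $N_{kl}\ge-1/4$. Since $a_k\ge\phi_k$, it follows that
$$-N_{kl}\Gamma_{kl}\le\tfrac12\phi_k\phi_l\le\tfrac12a_ka_l.$$
Thus (EC.2) is at most $-\frac12\sum_{k,l\ge1,\,k\ne l}a_ka_l\le0$. ∎

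In the applications below, unless stated otherwise,
$$z_k=\sigma_k\psi_k,\qquad\phi_k=\|z_k\|_1/\|z_0\|_1.$$
For nonnegative paths and scatter, (1) gives $\|x_j\|_1=a_j\|z_0\|_1$. The lemma's $\theta$ is then $o_1$.

### EC.1.2 Proof of Theorem 1

*Upper bound.* Write $\lambda=\lambda_H$ and suppose $o_1\le1$. Duration is invariant to scale, so the definition of $\lambda$ gives
$$\|z_k\|_2\le\sqrt\lambda\,\phi_k\|z_0\|_2. \tag{EC.3}$$
Apply Lemma EC.1, with the same $\phi_k$, to $z_0'=z_0$ and $z_k'=z_k/\sqrt\lambda$ for $k\ge1$. Let $x_j'=\sum_kR_{jk}z_k'$. At every horizon, $0\le x_j'\le x_j\le\sqrt\lambda\,x_j'$. Therefore
$$\sum_{j\ge1}\|x_j\|_2^2\le\lambda\sum_{j\ge1}\|x_j'\|_2^2\le\lambda o_1^2\|x_0'\|_2^2\le\lambda o_1^2\|x_0\|_2^2.$$

*Sharpness.* Fix $0<\theta'<\theta$ and $\sigma_0=1$. If $\lambda>1$, choose a source $k\ge1$ attaining the maximum in its definition. Take $R=I$, choose $\sigma_k$ so that $\phi_k=\theta'$, and let any other external scales tend to zero. Then $(o_1,o_2)\to(\theta',\lambda\theta'^2)$.

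If $\lambda=1$, take $R_{01}=\theta'$ and all other correlations zero. As all external scales tend to zero, $x_0\to\psi_0$, $x_1\to\theta'\psi_0$, and the other responses vanish. Again $(o_1,o_2)\to(\theta',\lambda\theta'^2)$.

Letting $\theta'\uparrow\theta$ proves (2). If $\lambda>1$, taking $\lambda^{-1/2}<\theta'<1$ gives a backward reversal. If $\lambda=1$, the upper bound excludes one. ∎

### EC.1.3 Proof of Theorem 2

*First entrance.* Take all paths, and the numbers $\phi_k$, at infinite horizon. The entry $(\Phi_h)_{0k}$ is the sum of the nonnegative products
$$(A_{\ell_1})_{k_0k_1}\cdots(A_{\ell_m})_{k_{m-1}k_m},\qquad k_0=0,\quad k_m=k,\quad\ell_1+\dots+\ell_m=h,$$
where the empty product equals one. For $k\ge1$, cut each index sequence at its last occurrence of $0$. This gives the convolution identity $\psi_k=\psi_0*f_k$, where $f_{kh}\ge0$ sums the products of total lag $h$ with $k_1,\dots,k_m\ne0$.

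Summing the identity gives $\|\psi_k\|_1=\|\psi_0\|_1\|f_k\|_1$. Hence
$$z_k=\phi_k\,(\pi_k*z_0) \tag{EC.4}$$
for a probability distribution $\pi_k$ on the positive integers. When $\psi_k=0$, choose $\pi_k$ arbitrarily.

*Horizons and frequencies.* Let $\|\cdot\|_{r,H}$ be the norm of the first $H$ entries. Delaying a path cannot increase this norm. By (EC.4) and the triangle inequality,
$$\|z_k\|_{2,H}\le\phi_k\|z_0\|_{2,H},\qquad|\widehat z_k(\omega)|\le\phi_k|\widehat z_0(\omega)|. \tag{EC.5}$$
Lemma EC.1 applied to the truncated paths gives $o_2(H)\le\theta^2$. Applied in $\mathbb C$, viewed as a real inner-product space, it gives (4).

*Durations.* Under the stated mass condition,
$$\|z_k\|_{1,H}\ge(1-\eta)\phi_k\|z_0\|_{1,\infty}\ge(1-\eta)\phi_k\|z_0\|_{1,H}.$$
Together with (EC.5), this gives $d(\psi_k)\ge(1-\eta)^2d(\psi_0)$ for the nonzero truncated paths. At $H=\infty$, take $\eta=0$. ∎

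### EC.1.4 Proof of Proposition 1

For $0<\epsilon<1/2$, put $a=1-\epsilon^2$, $q=a-\epsilon$, and
$$A=\begin{pmatrix}\epsilon&q&q\\ \epsilon&q&c\\0&0&0\end{pmatrix}.$$
The eigenvalues are $a,0,0$. For any $c$,
$$\psi_0=(1,\epsilon,\epsilon a,\epsilon a^2,\dots),\qquad\psi_1=(0,q,qa,qa^2,\dots).$$
Thus $\|\psi_0\|_1=1+1/\epsilon$, $\|\psi_0\|_2^2\le2$ and $\|\psi_1\|_1=q/\epsilon^2$. The vector $v=(q,-\epsilon,0)^\top$ satisfies $Av=0$.

*One negative coefficient.* Take $c=-\epsilon$ and $S=\operatorname{diag}(1,\epsilon^4,1/\epsilon)$. Since $Ae_2=v$, we have $\psi_2=(0,q,0,\dots)$. Hence $o_1\le\epsilon+\sqrt\epsilon$ and $o_2\ge q^2/(2\epsilon)$.

*One negative correlation.* Take $c=0$ and $S=e_0e_0^\top+\xi\xi^\top$, where $\xi=\epsilon^{-1/2}(0,-\epsilon,a)^\top$. Then $A\xi=q\epsilon^{-1/2}v$, so
$$x_0=\psi_0,\qquad x_2=-x_1=(0,q^2\epsilon^{-1/2},0,\dots).$$
Hence $o_1\le2\sqrt\epsilon$ and $o_2\ge q^4/\epsilon$. Adding a sufficiently small positive multiple of $I$ makes $S$ positive definite and changes the odds arbitrarily little.

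In both cases, let $\epsilon\downarrow0$. ∎

## EC.2 Attainable shares and durations

### EC.2.1 Proof of Theorem 3

*Upper bounds.* Clearly $o_1>0$ implies $o_2>0$. Theorem 2 covers $\theta\le1$. For diagonal scatter, (EC.5) gives $o_2\le\sum_{k\ge1}\phi_k^2\le\theta^2$ for every $\theta$.

Now let $K=2$ and $\theta>1$. Write $\rho=R_{01}$ and $\phi=\phi_1$, so that $\theta=(\rho+\phi)/(1+\rho\phi)$. Normalize $\|z_0\|_2=1$, and put $B=2\theta^2-1>1$. By (EC.5), $t=\|z_1\|_2^2$ lies in $[0,\phi^2]$. We have
$$B\|x_0\|_2^2-\|x_1\|_2^2=(B-\rho^2)+(B\rho^2-1)t+2\rho(B-1)\langle z_0,z_1\rangle.$$
The last term is nonnegative. The remaining expression is affine in $t$ and positive at $t=0$. At $t=\phi^2$, it equals
$$2\theta^2(1+\rho^2\phi^2)-(1+\rho^2)(1+\phi^2)=(\theta^2-1)(1-\rho\phi)^2\ge0. \tag{EC.6}$$
The equality uses
$$2(1+\rho^2\phi^2)=(1+\rho\phi)^2+(1-\rho\phi)^2,\qquad(1+\rho^2)(1+\phi^2)=(\rho+\phi)^2+(1-\rho\phi)^2.$$
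Therefore $o_2\le B$.

*An extremal family.* We add one correlation to the three-node construction of Zhu et al. For $\phi,b\ge0$ and $q,\rho\in[0,1)$, take
$$A=\begin{pmatrix}0&\phi(1-q)&b\\0&q&0\\0&0&0\end{pmatrix},\qquad S=\begin{pmatrix}1&\rho&0\\ \rho&1&0\\0&0&1\end{pmatrix}.$$
Here $\psi_0=(1,0,\dots)$, $\psi_2=(0,b,0,\dots)$, and $\psi_{1h}=\phi(1-q)q^{h-1}$ for $h\ge1$. The parameter $\tau=(1-q)/(1+q)$ ranges over $(0,1]$, and
$$o_1=\frac{\rho+\phi+b}{1+\rho\phi},\qquad o_2=\frac{\rho^2+\phi^2\tau+b^2}{1+\rho^2\phi^2\tau}. \tag{EC.7}$$
Node 2 can be deleted when $b=0$. Adding isolated, uncorrelated nodes leaves the odds unchanged.

*Attainment.* The choice $\rho=b=0$ and $\phi=\theta$ gives $o_2=\theta^2\tau$. This covers $(0,\theta^2]$ with diagonal scatter for every $K$.

For $K=2$ and $\theta>1$, take $b=0$, $\tau=1$ and $\phi=(\theta-\rho)/(1-\theta\rho)$. Then $o_1=\theta$. Increase $\rho$ from zero to $\theta-\sqrt{\theta^2-1}$, which is below $1/\theta$. At the first endpoint, $o_2=\theta^2$. At the second, $\rho\phi=1$, and (EC.6) gives $o_2=2\theta^2-1$. Continuity covers the interval between them.

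For $K\ge3$ and $\theta>1$, fix any $\rho\in(1/\theta,1)$ and take
$$b=\theta-\rho+(\theta\rho-1)\phi,\qquad\tau=\frac1{1+\phi^2}.$$
Again $o_1=\theta$. At $\phi=0$, we have $o_2=\rho^2+(\theta-\rho)^2\le\theta^2$. As $\phi\to\infty$, we have $o_2\ge b^2/2\to\infty$. Continuity covers $[\theta^2,\infty)$. ∎

### EC.2.2 Proof of Proposition 2

Identity (EC.1) gives $(1-\theta\bar\rho)\sum_{k\ge1}\phi_k\le\theta-\bar\rho$. Hence
$$a_0\le1+\bar\rho\sum_{k\ge1}\phi_k\le\kappa.$$
Since $x_0\ge z_0\ge0$, it follows that $d(x_0)\le\kappa^2d(\psi_0)$.

By (EC.3) and the triangle inequality, $\|x_j\|_2\le\sqrt{\lambda_H}\,a_j\|z_0\|_2$. Thus $d(x_j)\ge d(\psi_0)/\lambda_H$, which proves the duration bound. The bound on $o_2$ follows by summing
$$\frac{\|x_j\|_2^2}{\|x_0\|_2^2}=\frac{\|x_j\|_1^2}{\|x_0\|_1^2}\,\frac{d(x_0)}{d(x_j)}$$
over the nonzero external responses.

For sharpness, use (EC.7) with $\rho=\bar\rho$, small $b>0$ and $\phi=(\theta-\rho-b)/(1-\theta\rho)$. Then $o_1=\theta$ and $d(x_2)=1$. As $b,\tau\downarrow0$,
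$$d(x_0)=\frac{(1+\rho\phi)^2}{1+\rho^2\phi^2\tau}\longrightarrow\kappa^2.\qquad∎$$

## EC.3 The characterization

Fix $0<\rho<1$. We construct systems in which own and external responses tie under both amplitude and energy, while any other penalty can be given a margin of either sign. The margin $M_g$ is linear in $g$, and we also use it for differences of penalties. Write $M_1$ and $M_2$ for the margins under $x$ and $x^2$.

### EC.3.1 A functional equation and a family of test systems

For a continuous real function $g$ on $[0,\infty)$ with $g(0)=0$, define
$$G_g(s,t)=g(t+\rho s)-g(s+\rho t)-\{g(t)-g(\rho t)\}+\{g(s)-g(\rho s)\},\qquad s,t\ge0.$$
Then $G_g(s,t)=-G_g(t,s)$ and $G_g(s,0)=G_g(0,t)=0$.

**Lemma EC.2 (Linear–quadratic solutions).** *$G_g$ vanishes identically if and only if $g(x)=\alpha x+\beta x^2$ for real $\alpha,\beta$.*

*Proof.* Substitution verifies sufficiency. For necessity, we use the classical finite-difference method; see Kagan et al. (1973). Write $\Delta_vg(x)=g(x+v)-g(x)$ for $v>0$. Take differences of $G_g=0$ with step $v/\rho$ in $s$ and step $v$ in $t$. The terms depending on one variable disappear, leaving
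$$\Delta_v^2g(t+\rho s)=\Delta_{v/\rho}\Delta_{\rho v}g(s+\rho t).$$
With $y=s+\rho t>0$ fixed, the argument $t+\rho s$ covers $[\rho y,y/\rho]$. So $\Delta_v^2g$ is locally constant on $(0,\infty)$, and hence constant on $[0,\infty)$.

On each grid $\{0,v,2v,\dots\}$, the function $g$ therefore agrees with a polynomial of degree at most two. The grids with $v=2^{-m}$ are nested, so their polynomials coincide. Continuity and $g(0)=0$ complete the proof. ∎

Given a finite list of nonnegative pairs $(s_1,t_1),\dots,(s_m,t_m)$, set
$$(w_1,\dots,w_{3m})=(0,s_1,t_1,\ 0,s_2,t_2,\ \dots,\ 0,s_m,t_m),\qquad W=\sum_\ell2^\ell w_\ell,$$
with $w_\ell=0$ at other lags. For $\sigma>W$ and $\phi\ge0$, the *test system* is
$$y_{0t}=\sum_\ell\frac{w_\ell}{\sigma}y_{0,t-\ell}+\phi y_{1,t-1}+\varepsilon_{0t},\qquad y_{1t}=\varepsilon_{1t},\qquad S=\sigma^2\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}.$$
It is a positive system because $\sum_\ell w_\ell<\sigma$. With $u=\sigma\psi_0$ and $u_{-1}=0$, its responses are
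$$x_{0h}=u_h+\rho\phi u_{h-1},\qquad x_{1h}=\rho u_h+\phi u_{h-1}.$$
For $P(x)=\alpha x+\beta x^2$ with real coefficients, direct summation gives
$$M_P=(1-\phi)(1-\rho)\left\{\alpha\|u\|_1+\beta(1+\phi)(1+\rho)\|u\|_2^2\right\}. \tag{EC.8}$$
In particular, $M_1$ and $M_2$ both have the sign of $1-\phi$.

**Lemma EC.3 (Margins of the test systems).** *Let $g$ be a penalty. For fixed $m$ and $\sigma$, the margin $M_g$ is continuous in the list entries and $\phi$ wherever $W<\sigma$. For a fixed list and $\phi=1$,*
$$\lim_{\sigma\to\infty}M_g=\sum_{i=1}^mG_g(s_i,t_i).$$

*Proof.* Expanding the own autoregression gives $u_0=\sigma$ and $u_h=w_h+r_h$ for $h\ge1$, where $r=\sum_{k\ge2}\sigma^{1-k}w^{*k}$. Since $\sum_h2^h(w^{*k})_h=W^k$,
$$0\le r_h\le2^{-h}\frac{W^2}{\sigma-W}. \tag{EC.9}$$
With $g(x)=O(x^\delta)$, this makes the series defining $M_g$ locally uniformly convergent and proves continuity.

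At $\phi=1$, the terms in braces in $G_g$ telescope, so
$$M_g=\sum_{h\ge0}G_g(u_{h-1},u_h).$$
Because $u_{-1}=u_1=0$, both terms involving $u_0=\sigma$ vanish exactly. The terms with $2\le h\le3m+1$ converge to $G_g(w_{h-1},w_h)$. These limits vanish except at the listed pairs. By (EC.9), the remaining terms sum to $O(\sigma^{-\delta})$. ∎

**Proof of Corollary 1.** By Lemma EC.2 and antisymmetry, $G_g$ takes both signs. Use a list consisting of one pair with $G_g<0$. Lemma EC.3 gives $M_g<0$ for large $\sigma$ and $\phi=1$, and hence also for $\phi$ slightly below one. There, (EC.8) gives $M_1,M_2>0$. For the second assertion, use a pair with $G_g>0$ and take $\phi$ slightly above one. ∎

### EC.3.2 Proof of Theorem 4

*Sufficiency.* Assume statement 3, and let $M_g=\alpha M_1+\beta M_2>0$ in a positive system. By Theorem 2, $M_1\ge0$ implies $M_2\ge0$. If $M_2$ were negative, $M_1$ would also be negative, contradicting $M_g>0$. So $M_2\ge0$, and
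$$\alpha M_{\tilde g}=\tilde\alpha M_g+(\alpha\tilde\beta-\tilde\alpha\beta)M_2\ge0.$$
Since $\alpha>0$, statement 1 follows. Statement 1 implies statement 2. For the rest of the proof, assume statement 2 with its value of $\rho$.

*Collinearity.* Consider the vectors $(G_g(s,t),G_{\tilde g}(s,t))\in\mathbb R^2$. A list may repeat a pair or interchange its entries. By Lemma EC.3, every finite integer combination of these vectors is therefore a limit of margin pairs $(M_g,M_{\tilde g})$ of test systems.

If two of the vectors were linearly independent, they would generate a lattice. Every point of the plane is within a bounded distance of that lattice, so it meets the open quadrant $(0,\infty)\times(-\infty,0)$. Some test system would then violate statement 2. The vectors thus lie on one line through the origin.

*The first penalty.* Suppose $G_g$ does not vanish identically. Collinearity gives $G_{\tilde g}=cG_g$ for a real $c$. By Lemma EC.2, $P=\tilde g-cg$ is a linear–quadratic polynomial. It is nonzero because the penalties are not proportional.

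Choose $(s,t)$ with $G_g(s,t)>0$, and consider the one-pair lists
$$\big((1-\mu)s+\mu t,\ (1-\mu)t+\mu s\big),\qquad0\le\mu\le1.$$
Their values of $W$ are bounded. Fix $\sigma$ large enough that two properties hold.

1. At $\phi=1$, the margin $M_g$ is positive for $\mu=0$ and negative for $\mu=1$. This follows from Lemma EC.3 and antisymmetry.
2. The expression in braces in (EC.8) for $P$ has a single nonzero sign for all $\mu\in[0,1]$ and $\phi\ge0$. Indeed, $\|u\|_2^2\ge\sigma^2$, while $0<\|u\|_1\le2\sigma$ once $\sigma\ge2W$. The sign is therefore that of the leading coefficient of $P$.

Move $\phi$ slightly away from one, to the side on which $M_P<0$ for every $\mu$. A sufficiently small move preserves the endpoint signs of $M_g$. By continuity and compactness, $M_P$ is bounded away from zero on $[0,1]$. By the intermediate value theorem, $M_g$ takes arbitrarily small positive values there. At some $\mu$, therefore,
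$$M_g>0,\qquad M_{\tilde g}=cM_g+M_P<0.$$
This contradicts statement 2. Hence $G_g\equiv0$ and $g(x)=\alpha x+\beta x^2$. Positivity near zero and at infinity gives $\alpha,\beta\ge0$, and they are not both zero.

*The second penalty.* If $\tilde g$ were not linear–quadratic, Corollary 1 would give a system with $M_1,M_2>0>M_{\tilde g}$. Then $M_g>0$, again contradicting statement 2. Thus $\tilde g(x)=\tilde\alpha x+\tilde\beta x^2$ with nonnegative coefficients.

*The order of the coefficients.* Nonproportionality excludes $\alpha\tilde\beta=\tilde\alpha\beta$. Suppose $\alpha\tilde\beta<\tilde\alpha\beta$. Use the two-node system behind (EC.7) with $b=0$, $\phi=2$ and $\tau=1/8$, and multiply its scatter by $\sigma^2$. Its margins are
$$M_1=-\sigma(1-\rho),\qquad M_2=\tfrac12\sigma^2(1-\rho^2).$$
As $\sigma$ varies, $M_2/|M_1|$ covers $(0,\infty)$. Choose $\sigma$ so that
$$\frac\alpha\beta<\frac{M_2}{|M_1|}<\frac{\tilde\alpha}{\tilde\beta},$$
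reading the right side as infinite if $\tilde\beta=0$. Then $M_g>0>M_{\tilde g}$, a contradiction. This proves statement 3. ∎

### EC.3.3 Uncorrelated shocks

The value $\rho=0$ cannot be included in statement 2. Take a positive system with diagonal scatter and $M_1\ge0$, so that $\sum_{k\ge1}\phi_k\le1$. For any convex penalty $g$, Jensen's inequality, $g(0)=0$ and (EC.4) give
$$\sum_hg(z_{kh})\le\phi_k\sum_hg(z_{0h}).$$
Summing over $k\ge1$ gives $M_g\ge0$. Without correlation, amplitude own dominance therefore excludes external dominance under every convex penalty. At any fixed correlation in $(0,1)$, only the linear–quadratic penalties retain this property.
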